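\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\title{Local SGD with Periodic Averaging:\\
Doubly Logarithmic Communication and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local SGD saves communication by letting $p$ workers take $T$ stochastic gradient steps each and average their models only occasionally. For smooth non-convex objectives under the Polyak--\L{}ojasiewicz (PL) condition, Haddadpour, Kamani, Mahdavi and Cadambe gave a bound of $O((pT)^{1/3})$ on the number of rounds needed for error $O(1/pT)$. They asked whether $O(\log T)$ rounds are enough, and asked for lower bounds. We answer both questions. Under their assumptions, with a fixed mini-batch size and a fixed averaging period, $O(\kappa(p+\log\log T))$ rounds suffice for large $T$, where $\kappa$ is the condition number. When $p\ge2$ and $\kappa$ exceeds an absolute constant, this many rounds are also necessary, for every sequence of positive learning rates and every sequence of synchronization times. Thus the round count must grow with $T$ under the PL condition, although it need not under strong convexity. Both statements follow from upper and lower bounds on the error as a function of the number of rounds.
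\end{abstract}

\section{Introduction}
Suppose that $p$ machines sample from a common data set $\mathcal D$ and wish to solve
\begin{equation}
\min_{\x\in\mathbb R^d}F(\x),\qquad F(\x)=\frac1{|\mathcal D|}\sum_{\xi\in\mathcal D}f(\x;\xi).
\end{equation}
Synchronous parallel SGD averages the machines' stochastic gradients at each of its $T$ steps. This divides the variance by $p$, at the price of $T$ communication rounds. In \emph{local SGD}, each machine runs SGD on its own copy of the model, and the copies are averaged only $R\ll T$ times. The method has a \emph{linear speedup} if its error still has the order $1/(pT)$ of the synchronous method.

For strongly convex $F$, Stich~\cite{stich} obtained a linear speedup with $O(\sqrt{pT})$ rounds. Haddadpour et al.~\cite{hkmc} replaced convexity by the PL condition~\cite{karimi} and gave the count $O((pT)^{1/3})$. Later analyses lowered the count to $p\,\mathrm{polylog}\,T$~\cite{khaled,sk,woodworth} and then to $O(\kappa p)$~\cite{sop}, but they rely on convexity-type assumptions. On a smooth convex function, a short gradient step never increases the distance between two workers. On a PL function, that distance can grow exponentially within a round, and the average of good models can be a bad model. This leaves the question: \emph{how often must local SGD average when only the PL condition holds?}

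\begin{table}[t]
\centering\small
\caption{Rounds for a linear speedup with identically distributed data and large $T$. Rows marked $\dagger$ suppress the dependence on $\kappa$.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Rounds & Setting & Algorithm\\
\midrule
\cite{stich}$^\dagger$ & $O(\sqrt{pT})$ & strongly convex & local SGD\\
\cite{khaled,sk,woodworth}$^\dagger$ & $O(p\,\mathrm{polylog}\,T)$ & strongly convex & local SGD\\
\cite{sop} & $O(\kappa p)$ & strongly convex & local SGD, growing period\\
\cite{hkmc}$^\dagger$ & $O((pT)^{1/3})$ & PL & local SGD\\
\cite{yujin}$^\dagger$ & $O(\log T)$ & PL & growing mini-batches\\
\cite{fedcom} & $O(\kappa\log(pT))$ & PL & extra server learning rate\\
\midrule
\textbf{Corollary \ref{cor:up}} & $O(\kappa(p+\log\log T))$ & PL & local SGD, fixed period\\
\textbf{Corollary \ref{cor:low}} & $\Omega(\kappa(p+\log\log T))$ & PL & local SGD, any schedule\\
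\bottomrule
\end{tabular}
\end{table}

We show that the answer is $\Theta(\kappa(p+\log\log T))$; see Table~\ref{tab}. Let $\eps=\kappa\sigma^2/(\mu BT)$ be the error level of a single worker with mini-batch size $B$, and let $S$ be the ratio of the initial gap to $\eps$. Our contributions are the following.
\begin{itemize}
\item We prove that periodic averaging with $R$ rounds and an explicit learning rate reaches error
\[
O\Big(\eps\Big(\frac1p+\frac{\kappa}{\kappa+R}\Big)S^{\exp(-R/(960\kappa))}\Big).
\]
The assumptions and the algorithm are those of~\cite{hkmc}. Only the learning rate is different.
\item We prove a lower bound of the same form for all positive learning rates and all synchronization times. Hence unequal periods save at most a constant factor in the worst case, and PL objectives require more rounds than strongly convex ones.
\end{itemize}

\section{Other Related Work}
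\textbf{Modified algorithms.} Under the PL condition, logarithmically many rounds are known to suffice with exponentially growing mini-batches~\cite{yujin}, or with a separately tuned server learning rate~\cite{fedcom}. For strongly convex objectives, acceleration gives $p^{1/3}\mathrm{polylog}\,T$ rounds~\cite{fedac}. Our lower bound concerns plain model averaging and does not apply to such methods.

\textbf{One-shot averaging.} Spiridonoff et al.~\cite{sop} show that one round gives an asymptotic linear speedup for a fixed PL function, provided that the minimizer is unique, the function is $C^2$ near it, and the noise is sub-Gaussian. We make none of these assumptions, and our bounds are uniform over the problem class.

\textbf{Lower bounds.} Woodworth et al.~\cite{woodworth} and Glasgow et al.~\cite{glasgow} bound local SGD from below on convex problems with a constant learning rate. They use the bias that local noise creates where the Hessian changes. Our Lemma~\ref{lem:plus} also rests on such a bias, but must handle arbitrary schedules. The simulations in~\cite{sop} suggest that about $p$ rounds are necessary. Ou and Wang~\cite{ou} prove that, for large $\kappa$ and in high dimension, accuracy $\epsilon$ under the PL condition requires $\Omega(\kappa\sigma^2/(\mu\epsilon))$ stochastic gradients. So $\eps/p$, with its factor $\kappa$, is the right target.

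Our construction borrows three further ideas. Noise in fresh orthogonal directions is used by Drori and Shamir~\cite{drori}. Oracles made unbiased by a rare event appear in~\cite{arjevani,fatkhullin}. Exponential separation of nearby trajectories is the mechanism behind escape from saddle points~\cite{jin}.

\section{Local SGD with Periodic Averaging}
\textbf{The algorithm.} A \emph{schedule} is a sequence of at most $T$ positive learning rates $\eta_t$, divided into at most $R$ consecutive \emph{rounds}. It is fixed in advance and may depend on all the parameters introduced below. Algorithm~\ref{alg} runs local SGD with a given schedule. As in~\cite{hkmc}, it is called LUPA-SGD$(\tau)$ when every round has $\tau$ steps, and ADA-LUPA-SGD when the lengths are arbitrary.

\begin{algorithm}[ht]
\caption{Local SGD with a given schedule}\label{alg}
\begin{algorithmic}[1]
\State Set $\x_j\gets\x^{(0)}$ for $j=1,\dots,p$.
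\For{each round}
\For{each step $t$ of the round, and each worker $j$ in parallel}
\State $\x_j\gets\x_j-\eta_t\tilde{\mathbf g}(\x_j)$, where $\tilde{\mathbf g}$ averages $\nabla f(\cdot;\xi)$ over $B$ fresh independent samples.
\EndFor
\State Replace every $\x_j$ by $\bar\x=\frac1p\sum_{l=1}^p\x_l$.
\EndFor
\State \textbf{Output} $\hat\x=\bar\x$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Assumptions.} We use the three assumptions of~\cite{hkmc}, with $C\ge0$, $\sigma>0$ and $L\ge\mu>0$.

\begin{assumption}[Unbiased estimation]\label{a1}
$\E\,\tilde{\mathbf g}(\x)=\nabla F(\x)$ for all $\x$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
$\E\|\tilde{\mathbf g}(\x)-\nabla F(\x)\|^2\le C\|\nabla F(\x)\|^2+\sigma^2/B$ for all $\x$.
\end{assumption}
\begin{assumption}[Smoothness and PL]\label{a3}
$\nabla F$ is $L$-Lipschitz, $F$ has a minimum value $F^*$, and $\|\nabla F(\x)\|^2\ge2\mu(F(\x)-F^*)$ for all $\x$.
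\end{assumption}

Let $\Delta$ be an upper bound on $F(\x^{(0)})-F^*$. Throughout,
\[
\kappa=\frac L\mu,\qquad \eps=\frac{\kappa\sigma^2}{\mu BT},\qquad S=\max\Big\{1,\frac\Delta\eps\Big\},\qquad \Phi=\frac1p+\frac\kappa{\kappa+R}.
\]

\section{Convergence Analysis}
We first state the upper bound. The proofs of both theorems are in the appendix.

\begin{theorem}\label{thm:up}
Let Assumptions \ref{a1}--\ref{a3} hold, and suppose that $\tau=\lfloor T/R\rfloor$ satisfies
\begin{equation}\label{eq:burn}
\tau\ge\ln(eS)+15C\sqrt S .
\end{equation}
Run LUPA-SGD$(\tau)$ with learning rate $\theta_i/(10L\tau)$ in round $i=0,\dots,R-1$, where
\begin{equation}\label{eq:theta}
\theta_0=\ln(eS),\qquad \theta_{i+1}=\frac{\theta_i}{1+\min\{1,\theta_i\}/(120\kappa)} .
\end{equation}
Then, for an absolute constant $K_0$,
\[
\E F(\hat\x)-F^*\le K_0\,\frac{\kappa\sigma^2}{\mu BT}\Big(\frac1p+\frac\kappa{\kappa+R}\Big)\,S^{\exp(-R/(960\kappa))}.
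\]
\end{theorem}

For $R\ge\kappa p$ we have $\Phi\le2/p$. For $R\ge960\kappa\ln\ln(eS)$ the last factor is at most $e$. This gives the following.

\begin{corollary}\label{cor:up}
Take $R=\lceil\kappa(p+960\ln\ln(eS))\rceil$ in Theorem~\ref{thm:up}. If \eqref{eq:burn} holds, then
\[
\E F(\hat\x)-F^*\le 2eK_0\,\frac{\kappa\sigma^2}{\mu pBT}.
\]
\end{corollary}

\begin{remark}
With the other parameters fixed, $S=O(T)$. So $R=O(\kappa(p+\log\log T))$, and \eqref{eq:burn} holds for all large $T$. When $C=0$, it asks only for $\ln(eS)$ local steps per round.
\end{remark}

\subsection{Comparison with existing algorithms}
In Theorem~1 of~\cite{hkmc} the initial gap is damped by a factor of order $(\kappa/R)^3$, which is the origin of the count $(pT)^{1/3}$. Corollary~\ref{cor:up} goes below the $O(\log T)$ count proposed there as an open problem. For $p=o(\log T)$ it also goes below the logarithmic counts of~\cite{yujin,fedcom}, with no change to the batch size or the averaging step. For $p\gg\log T$ those methods use fewer rounds, and Section~\ref{sec:ada} shows that no tuning of local SGD can match them.

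The gain comes from long early rounds. Put $h=L\eta\tau$. A round contracts the gap by $e^{-h/(2\kappa)}$, and it can amplify the disagreement between workers by $e^{O(h)}$. The usual non-convex analysis keeps $h=O(1)$ to avoid this amplification, and then needs $\kappa\log S$ rounds. But when the gap is about $e^\theta$ times the noise level, an amplification by $e^{\theta/2}$ is harmless. We can therefore take $h$ proportional to $\theta$. Then $\theta$, the \emph{logarithm} of the gap, decays geometrically. Once $\theta\le1$, the rule \eqref{eq:theta} turns into the familiar harmonic decay.

\section{Adaptive LUPA-SGD: A Matching Lower Bound}\label{sec:ada}
Both \cite{hkmc} and \cite{sop} propose periods that change during training. The next theorem limits what any choice of periods and learning rates can achieve.

\begin{theorem}\label{thm:low}
There are absolute constants $c,K,\kappa_0>0$ with the following property. Let $p\ge2$, $\kappa\ge\kappa_0$, and
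\[
S_0:=\min\Big\{\frac\Delta\eps,\ \frac T{\kappa^3p}\Big\}\ge1 .
\]
For every schedule with at most $T$ steps and at most $R$ rounds, there is a problem satisfying Assumptions \ref{a1}--\ref{a3} with $C=0$ and $F(\x^{(0)})-F^*\le\Delta$, on which
\[
\E F(\hat\x)-F^*\ge c\,\frac{\kappa\sigma^2}{\mu BT}\Big(\frac1p+\frac\kappa{\kappa+R}\Big)\,S_0^{\exp(-KR/\kappa)}.
\]
\end{theorem}

The learning rates need not be monotone or bounded. The hard problem is high-dimensional and depends on the schedule. Its noise depends on the query point, as Assumptions~\ref{a1} and~\ref{a2} allow. We have not tried to optimize the constants.

\begin{corollary}\label{cor:low}
For each $A>0$ there are $c_A,S_A>0$ such that the following holds when $p\ge2$, $\kappa\ge\kappa_0$ and $S_0\ge S_A$. Every schedule that guarantees error at most $A\kappa\sigma^2/(\mu pBT)$ on all such problems has
\[
R\ge c_A\,\kappa\,(p+\ln\ln S_0).
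\]
\end{corollary}
\begin{proof}
Since $\Phi\ge1/p$, Theorem~\ref{thm:low} gives $e^{-KR/\kappa}\ln S_0\le\ln(A/c)$. For large $S_A$ this forces $R\ge\frac{\kappa}{2K}\ln\ln S_0\ge\kappa$. Then $\Phi\ge\kappa/(2R)$, and the theorem gives $R\ge c\kappa p/(2A)$.
\end{proof}

Both $S$ and $S_0$ grow linearly in $T$. So for large $T$, Corollaries~\ref{cor:up} and~\ref{cor:low} determine the number of rounds as $\Theta(\kappa(p+\log\log T))$.

The two terms have different causes. In both constructions one coordinate $x$ must travel to zero, and it meets ripples that stop it whenever the workers are spread out in the other coordinates. For the term $\kappa p$, the noise keeps the workers spread out unless they average often. For the term $\kappa\log\log T$, the coordinate $x$ runs along a ridge. In a long round the workers slide off the ridge in orthogonal directions and lower their own losses. Averaging then puts them back on the ridge, and only the progress made before the slide is kept.

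\begin{remark}[The dependence on $p$ in \cite{hkmc}]
For $C=0$ and $p\ge2$, Theorem~1 of~\cite{hkmc} (revised arXiv version) admits the parameters $D=12\kappa$ and $\alpha=16\kappa$. It then states an error of $O(\Delta\kappa^3/R^3+\eps/p+\eps\kappa/(pR))$. Take $\Delta=\eps$, $R=M\kappa$, $p\ge M^3$ and $T\ge\kappa^3p$. That bound is $O(\eps/M^3)$, while Theorem~\ref{thm:low} gives $\Omega(\eps/M)$. So the stated bound cannot hold uniformly in $p$. A factor $p$ is lost in the proof of their Lemma~3, where the noise term is summed over the workers. For $p\le\sqrt T$ and large $T$, their round count follows from Corollary~\ref{cor:up} whenever \eqref{eq:burn} holds. Our proofs use no result of~\cite{hkmc}.
\end{remark}

\section{Conclusion and Future Work}
Under the PL condition, local SGD needs $\Theta(\kappa(p+\log\log T))$ rounds for a linear speedup, and a fixed period attains this count. Our lower bound leaves three cases open: condition numbers close to one, sample losses that are each $L$-smooth, and schedules chosen online from the observed iterates.

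\appendix
\bigskip
\noindent\textbf{Notation.} We write $\sigma_B^2=\sigma^2/B$ and $a_+=\max\{a,0\}$. A bar denotes the average over workers. In the appendix, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

\section{Proof of Theorem \ref{thm:up}}
Consider one round with learning rate $\eta$, and number its iterates $t=0,\dots,\tau$. As in~\cite{stich,hkmc}, we follow the average model. Let
\[
\zeta_t=\E F(\bar\x^{(t)})-F^*,\qquad g_t=\E\|\nabla F(\bar\x^{(t)})\|^2,\qquad V_t=\frac1p\sum_j\E\|\x_j^{(t)}-\bar\x^{(t)}\|^2 .
\]
Note that $V_0=0$. The first lemma is a standard one-step estimate.

\begin{lemma}\label{lem:step}
If $8(1+C)L\eta\le1$, then during the local steps
\begin{align}
\zeta_{t+1}&\le\Big(1-\frac{\mu\eta}2\Big)\zeta_t-\frac\eta8g_t+\eta L^2V_t+\frac{L\eta^2\sigma_B^2}{2p},\label{eq:desc}\\
V_{t+1}&\le e^{3L\eta}V_t+\eta^2(2Cg_t+\sigma_B^2).\label{eq:drift}
\end{align}
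\end{lemma}

The second lemma covers a whole round, and does not require $L\eta\tau=O(1)$.

\begin{lemma}\label{lem:round}
Let $h=L\eta\tau$. If $8(1+C)h\le\tau$ and $16Ch^2e^{4h}\le\tau$, then
\[
\zeta_\tau\le e^{-h/(2\kappa)}\zeta_0+\frac{\sigma_B^2}{L\tau}\Big(\frac{h^2}{2p}+h^3e^{3h}\Big).
\]
\end{lemma}

Put $m=R/\kappa$ and $\hat\theta=\min\{1,\theta\}$, and define
\[
\phi(\theta)=(1+m)\big(\hat\theta/p+\hat\theta^2\big)e^\theta .
\]

\begin{lemma}\label{lem:theta}
The sequence \eqref{eq:theta} satisfies $\phi(\theta_R)=O\big(\Phi\,S^{\exp(-m/960)}\big)$.
\end{lemma}

We show by induction that the expected gap after $i$ rounds is at most $2\eps\phi(\theta_i)$. With Lemma~\ref{lem:theta}, this proves the theorem. The case $i=0$ holds because $\phi(\theta_0)\ge eS$.

In round $i$, write $\theta=\theta_i\le\theta_0$, so that $h=\theta/10$. We have $\theta_0\le2\sqrt S$ and $h^2\le4e^{h-2}$. Hence
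\[
8(1+C)h\le\theta_0+2C\sqrt S,\qquad 16Ch^2e^{4h}\le64e^{-2}C\sqrt{eS}\le15C\sqrt S .
\]
By \eqref{eq:burn}, Lemma~\ref{lem:round} applies. Since $\tau\ge T/(2R)$, we have $\sigma_B^2/(L\tau)\le2\eps m/\kappa$. Also $2h=\theta/5\le\hat\theta e^{\theta/5}$, which gives
\[
m\big(2h/p+4h^2e^{3h}\big)\le e^{-h/2}\phi(\theta)\le e^{-h/(2\kappa)}\phi(\theta).
\]
Therefore
\[
\frac{\zeta_\tau}{2\eps}\le e^{-h/(2\kappa)}\phi(\theta)+\frac h{4\kappa}\,m\Big(\frac{2h}p+4h^2e^{3h}\Big)
\le e^{-h/(2\kappa)}\Big(1+\frac h{4\kappa}\Big)\phi(\theta)\le e^{-\theta/(40\kappa)}\phi(\theta).
\]
Finally let $a=\hat\theta/(120\kappa)$. Then $\hat\theta_{i+1}\ge e^{-a}\hat\theta$ and $\theta_{i+1}\ge\theta-a\theta$, so
\[
\phi(\theta_{i+1})\ge e^{-2a-a\theta}\phi(\theta)\ge e^{-\theta/(40\kappa)}\phi(\theta).
\]
This completes the induction.\qed

\section{Proof of lemmas for Theorem \ref{thm:up}}
\subsection{Proof of Lemma \ref{lem:step}}
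Let $G_t=\frac1p\sum_j\E\|\nabla F(\x_j^{(t)})\|^2$, so that $G_t\le2g_t+2L^2V_t$. Let $\mathbf d=\frac1p\sum_j\nabla F(\x_j^{(t)})$. Given the past, the workers' noises are independent and centered. Smoothness therefore gives
\[
\zeta_{t+1}\le\zeta_t-\eta\E\langle\nabla F(\bar\x^{(t)}),\mathbf d\rangle+\frac{L\eta^2}2\E\|\mathbf d\|^2+\frac{L\eta^2}{2p}(CG_t+\sigma_B^2).
\]
Since $\E\|\nabla F(\bar\x^{(t)})-\mathbf d\|^2\le L^2V_t$, we have $2\E\langle\nabla F(\bar\x^{(t)}),\mathbf d\rangle\ge g_t+\E\|\mathbf d\|^2-L^2V_t$. Using $L\eta\le1$ and $CL\eta\le1/8$, we get
\[
\zeta_{t+1}\le\zeta_t-\frac{3\eta}8g_t+\frac{5\eta}8L^2V_t+\frac{L\eta^2\sigma_B^2}{2p}.
\]
The PL condition gives $\eta g_t/4\ge\mu\eta\zeta_t/2$, and \eqref{eq:desc} follows.

Next, $V_t=\frac1{2p^2}\sum_{j,l}\E\|\x_j^{(t)}-\x_l^{(t)}\|^2$, and the map $\x\mapsto\x-\eta\nabla F(\x)$ is $(1+L\eta)$-Lipschitz. Hence
\[
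V_{t+1}\le(1+L\eta)^2V_t+\eta^2(CG_t+\sigma_B^2).
\]
Now \eqref{eq:drift} follows from $(1+L\eta)^2+2CL^2\eta^2\le1+3L\eta$.\qed

\subsection{Proof of Lemma \ref{lem:round}}
Let $\Gamma=\sum_{t<\tau}g_t$. By \eqref{eq:drift}, $V_t\le e^{3h}\eta^2(2C\Gamma+\tau\sigma_B^2)$ for $t<\tau$. So
\[
\eta L^2\sum_{t<\tau}V_t\le\frac{2Ch^2e^{3h}}\tau\,\eta\Gamma+\frac{\sigma_B^2}{L\tau}h^3e^{3h}
\le\frac{e^{-h}}8\eta\Gamma+\frac{\sigma_B^2}{L\tau}h^3e^{3h}.
\]
Unroll \eqref{eq:desc}. The weights $(1-\mu\eta/2)^{\tau-1-t}$ lie in $[e^{-h},1]$, so
\[
\zeta_\tau\le e^{-h/(2\kappa)}\zeta_0-\frac{e^{-h}}8\eta\Gamma+\eta L^2\sum_{t<\tau}V_t+\frac{\sigma_B^2}{L\tau}\frac{h^2}{2p}.
\]
The terms in $\Gamma$ cancel.\qed

\subsection{Proof of Lemma \ref{lem:theta}}
Note that $\Phi=1/p+1/(1+m)$. Suppose first that $\theta_{\lfloor R/2\rfloor}\le1$. Each later update adds $1/(120\kappa)$ to $1/\theta_i$. Thus $\theta_R\le\min\{1,240/(1+m)\}$, and $\phi(\theta_R)=O(\Phi)$.

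Otherwise, each of the first $l=\lfloor R/2\rfloor+1\le R$ updates divides $\theta_i$ by $1+1/(120\kappa)\ge e^{1/(240\kappa)}$. Hence $Y:=\theta_0e^{-m/480}\ge\theta_l\ge\max\{1/2,\theta_R\}$. It follows that
\[
\theta_0e^{-m/960}=Ye^{m/960}\ge Y+m/1920,
\]
and so
\[
\phi(\theta_R)\le2(1+m)e^Y\le2e(1+m)e^{-m/1920}S^{\exp(-m/960)}.
\]
Finally, $(1+m)e^{-m/1920}=O(1/(1+m))$.\qed

\section{Proof of Theorem \ref{thm:low}}
\textbf{The objectives.} Let $k\ge140$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,6]$, $\chi=1$ on $[8,\infty)$ and $0\le\chi'\le1$. For $x\ne0$ and $\rho\ge0$, put
\[
s=\frac{k\rho}{|x|},\qquad\omega=k\ln|x|,\qquad W=\frac6kx^2\chi(s)\sin\omega,\qquad n=\Big(1-\frac{s^2}k+\frac6k\chi(s)\sin\omega\Big)_+ .
\]
Set $W=n=0$ when $x=0$. Since $\chi(s)>0$ forces $s^2>36$, we have $0\le n\le1$. Define a valley and a ridge, both carrying the ripples $W$:
\[
P_+(x,\rho)=x^2+k\rho^2+W,\qquad P_-(x,\rho)=x^2n^2 .
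\]
For $w\in\mathbb R$ and $r>0$, let
\[
\psi(w,r)=\Big(r+w-\frac{36(w-r)_+^2}r\Big)_+,\qquad\psi(w,0)=0 .
\]
Then $\psi>0$ exactly when $-r<w<5r/4$, and $\psi=r+w$ when $0\le w\le r$. With \emph{blocks} $\y,\y_1,\dots,\y_R\in\mathbb R^N$, where $N=4(pBT)^2$, define
\begin{align*}
F_+(x,\y)&=2\mu P_+(x,\rho),&\rho&=\|\y\|,\\
F_-(x,w_1,\y_1,\dots,w_R,\y_R)&=2\mu P_-(x,\rho),&\rho&=\Big(\sum_{i=1}^R\psi(w_i,\|\y_i\|)^2\Big)^{1/2}.
\end{align*}
Both functions are nonnegative and vanish at the origin.

\begin{lemma}\label{lem:fn}
The following hold.
\begin{enumerate}
\item[(a)] $|\partial_xP_+|\le9|x|$, $\ |\partial_xP_-|\le18n|x|$, and $2nk\rho\le-\partial_\rho P_-\le6nk\rho$.
\item[(b)] If $x>0$, $s\ge8$ and $\cos\omega\le-1/2$, then $\partial_xP_\pm\le0$.
\item[(c)] $F_\pm$ is $\mu$-PL and $K_1k\mu$-smooth, for an absolute constant $K_1\ge100$.
\end{enumerate}
\end{lemma}

From now on $k=\kappa/K_1$, $K_2=5200K_1$ and $\kappa_0=2K_2$. Then $k\ge140$, and $F_\pm$ satisfies Assumption~\ref{a3}.

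\medskip\noindent\textbf{The noise.} Let $\nu^2=\sigma_B^2/2$, so that $\eps=2\kappa\nu^2/(\mu T)$. A \emph{script} gives, for each step $t$, a number $a_t$, an amplitude $\nu_t\in[0,\nu]$ and a block. A \emph{scripted run} starts from a point $(x_0,0,\dots,0)$. In it, worker $j$ uses at step $t$ the gradient estimate
\[
\nabla F_\pm(\x_j^{(t)})+a_t\mathbf e_x+\bv_j^{(t)} .
\]
Here $\mathbf e_x$ is the unit vector of the coordinate $x$. The vector $\bv_j^{(t)}$ lies in the chosen block and has norm $\nu_t$, and all these vectors are pairwise orthogonal.

\begin{lemma}\label{lem:script}
\begin{enumerate}
\item[(a)] In a scripted run, the values of $x$, the $w_i$ and the block norms are the same for all workers. They are determined by $x_0$ and the earlier part of the script. At each local step, each block $\y$ satisfies, for some $|\gamma_t|\le L$,
\begin{equation}\label{eq:norm}
\|\y_j\|^2\mapsto(1-\eta_t\gamma_t)^2\|\y_j\|^2+\eta_t^2\nu_t^2,\qquad
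\|\bar\y\|^2\mapsto(1-\eta_t\gamma_t)^2\|\bar\y\|^2+\eta_t^2\nu_t^2/p .
\end{equation}
The terms in $\nu_t$ are present only for the chosen block.
\item[(b)] Suppose that $2\mu x_0^2\le\Delta/2$ and $\sum_ta_t^2\le\nu^2/(4p)$. Then there is a problem satisfying Assumptions \ref{a1}--\ref{a3}, with $C=0$ and initial gap at most $\Delta$, on which the expected error is at least half the final value of $F_\pm$ in the scripted run.
\end{enumerate}
\end{lemma}

By part (a), we may write the script step by step, using the current values of $x$, the $w_i$ and the block norms.

\medskip\noindent\textbf{Removing large learning rates.} Call a scripted run \emph{admissible} if it starts at $x=X>0$ and
\begin{equation}\label{eq:adm}
\mu X^2\le\frac{\eps S_0}{16},\qquad\sum_ta_t^2\le\frac{\nu^2}{8p}.
\end{equation}
The first condition implies $2\mu X^2\le\Delta/8$ and $L^2X^2\le\nu^2/(8p)$. In particular, Lemma~\ref{lem:script}(b) applies to admissible runs.

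It is enough to construct admissible runs for schedules with all $\eta_t\le1/L$. Indeed, suppose that $t_*$ is the last step with $\eta_{t_*}>1/L$. Start at the origin, where the gradient vanishes, and use $a_t=\nu_t=0$ for $t<t_*$. At step $t_*$ use $\nu_{t_*}=0$ and $a_{t_*}=-X/\eta_{t_*}$. All workers move to $(X,0,\dots,0)$, and $a_{t_*}^2\le L^2X^2\le\nu^2/(8p)$. The remaining steps form a possibly empty schedule with at most $T$ steps and at most $R$ rounds. After we append an admissible run for it, Lemma~\ref{lem:script}(b) still applies.

So assume from now on that $\eta_t\le1/L$, and put $\delta_t=2\mu k\eta_t\le1/50$.

\medskip\noindent\textbf{Progress along $x$.} Each step in our scripts either has $a_t=0$ or is \emph{frozen}, which means that $a_t=-\partial_xF_\pm$. In the first case $x_{t+1}=x_t-(\delta_t/k)\partial_xP_\pm$. In the second case $x_{t+1}=x_t$. Averaging does not change $x$. By Lemma~\ref{lem:fn}(a), $x$ stays positive, and $\omega_t=k\ln x_t$ satisfies
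\begin{equation}\label{eq:speed}
|\omega_{t+1}-\omega_t|\le20\delta_t\le0.4 .
\end{equation}
Call a step \emph{free} if it is not frozen and starts with $s<8$.

\begin{lemma}\label{lem:trap}
Over any interval of steps, $\omega$ decreases by at most $4\pi+40\pi\sum_{t\ \mathrm{free}}\delta_t$, where the sum is over that interval.
\end{lemma}

The next lemma uses the valley, and the two after it use the ridge.

\begin{lemma}\label{lem:plus}
There is an admissible run on $F_+$ with final value $\Omega(\eps\Phi)$.
\end{lemma}

\begin{lemma}\label{lem:reset}
Consider a round of $\tau$ steps on $F_-$ that starts with $x=x_\circ>0$, $\rho=0$ and $(w_i,\y_i)=0$. Let
\[
\Lambda=1+\big(\ln(\mu^2x_\circ^2\tau/\nu^2)\big)_+ .
\]
There is a script for this round, with all $a_t=0$, that changes only $x,w_i,\y_i$, decreases $\omega$ by at most $2600\Lambda$, and gives $\rho=0$ after averaging.
\end{lemma}

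\begin{lemma}\label{lem:minus}
Let $U=e^{-2K_2R/\kappa}\ln S_0$. If $U\ge2K_2+3$, there is an admissible run on $F_-$ with final value $\Omega(\eps e^U)$.
\end{lemma}

To finish, take $K=2K_2$, so that $e^U=S_0^{\exp(-KR/\kappa)}$. If $U\ge2K_2+3$, use Lemma~\ref{lem:minus} and $\Phi\le2$. Otherwise $e^U=O(1)$, and we use Lemma~\ref{lem:plus}. In both cases Lemma~\ref{lem:script}(b) gives a problem with expected error $\Omega(\eps\Phi e^U)$.\qed

\section{Proof of lemmas for Theorem \ref{thm:low}}
\subsection{Proof of Lemma \ref{lem:fn}}
\textbf{Step 1: Derivatives.} For $x\ne0$,
\[
\partial_xW=x(6\chi\cos\omega+E),\qquad E=\frac6k(2\chi-s\chi')\sin\omega,\qquad\partial_\rho W=6|x|\chi'\sin\omega .
\]
Here $|E|\le48/k\le1$. Also $|\partial_\rho W|\le k\rho$, because $\chi'\neq0$ forces $6|x|\le k\rho$. Where $n>0$ we have $P_-=G^2/x^2$, with $G=x^2-k\rho^2+W=x^2n$. Thus
\begin{align*}
\partial_xP_+&=x(2+6\chi\cos\omega+E),&\partial_\rho P_+&\in[k\rho,3k\rho],\\
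\partial_xP_-&=2nx(2-n+6\chi\cos\omega+E),&-\partial_\rho P_-&\in[2nk\rho,6nk\rho].
\end{align*}
Step 2 shows that $P_\pm$ is $C^1$, so the resulting bounds hold everywhere. This proves (a) and (b).

\textbf{Step 2: Smoothness.} We use the following gluing fact. Let a continuous function on a convex domain vanish outside a relatively open set $\mathcal U$. Suppose that its gradient is locally $\ell$-Lipschitz in $\mathcal U$ and tends to zero at the relative boundary of $\mathcal U$. Then the function is $C^1$ with $\ell$-Lipschitz gradient. To see this, split any segment at its first and last points outside $\mathcal U$.

On $\{x\ne0\}$ we have $\|\nabla W\|=O(|x|)$ and $\|\nabla^2W\|=O(k)$, since the derivatives of $\chi$ are supported in $[6,8]$. So $W$ and $P_+$ are $O(k)$-smooth.

On $\{n>0\}$ we have $s^2\le k+6$. Hence $0<G\le x^2$, $\|\nabla G\|=O(\sqrt k|x|)$ and $\|\nabla^2G\|=O(k)$. It follows that
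\[
\|\nabla^2P_-\|=O\Big(\frac{\|\nabla G\|^2+G\|\nabla^2G\|}{x^2}+\frac{G\|\nabla G\|}{|x|^3}+\frac{G^2}{x^4}\Big)=O(k).
\]
Also $\|\nabla P_-\|=O(\sqrt k\,n|x|)$ tends to zero at the boundary of this set. So $P_-$ is $O(k)$-smooth.

Next consider $\psi(w,\|\y\|)$ on the cone $-r<w<5r/4$, where $r=\|\y\|$. There $\psi\le3r$, and the gradient has norm $O(1)$ and is locally $O(1/r)$-Lipschitz. By the gluing fact, $\psi(w,\|\y\|)^2$ is $O(1)$-smooth. Moreover, on this cone $\partial_r\psi$ equals $1$ for $w\le r$ and $1+36(w^2/r^2-1)$ for $w>r$. So $\partial_r\psi\ge1$.

Different terms of $\rho^2$ depend on disjoint variables. Consequently, for both definitions of $\rho$, the function $\rho^2$ is $O(1)$-smooth. On $\{\rho>0\}$ we have $1\le\|\nabla\rho\|=O(1)$, and $\nabla\rho=\nabla(\rho^2)/(2\rho)$ is locally $O(1/\rho)$-Lipschitz.

Now regard $P_\pm(x,\rho)-P_\pm(x,0)$ as a function of all the variables. Since $|\partial_\rho P_\pm|\le6k\rho$, its gradient on $\{\rho>0\}$ has norm $O(k\rho)$ and is locally $O(k)$-Lipschitz. The gluing fact and $P_\pm(x,0)=x^2$ show that $F_\pm$ is $O(k\mu)$-smooth.

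\textbf{Step 3: The PL condition.} We check that $\|\nabla P_\pm\|^2\ge P_\pm$. If $s\le6$, then $\chi=E=W=0$, so
\[
\|\nabla P_+\|^2\ge4x^2+k^2\rho^2\ge P_+,\qquad|\partial_xP_-|\ge2n|x| .
\]
If $s\ge6$ or $x=0$, then $k\rho\ge6|x|$, so
\[
|\partial_\rho P_+|^2\ge18x^2+k^2\rho^2/2\ge P_+,\qquad|\partial_\rho P_-|\ge12n|x| .
\]
We have $\|\nabla\rho\|\ge1$ when $\rho>0$, and $\partial_\rho P_\pm=0$ when $\rho=0$. Hence $\|\nabla F_\pm\|^2\ge4\mu^2P_\pm=2\mu F_\pm$.\qed

\subsection{Proof of Lemma \ref{lem:script}}
(a) The objective depends on a block $\y$ only through its norm. So its gradient in that block is $\gamma\y$, where $\gamma$ depends only on $x$, the $w_i$ and the block norms. This gradient vanishes at $\y=0$, where we set $\gamma=0$. Smoothness then gives $|\gamma|\le L$.

We claim that the workers share $x$ and the $w_i$, and that each block of worker $j$ has the form
\[
\sum_l\big(\alpha_l\bv_j^{(l)}+\alpha_l'\bar\bv^{(l)}\big).
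\]
The sum is over the earlier steps that chose this block, and the coefficients are determined by the script and do not depend on $j$. If the claim holds at some time, orthogonality shows that the block norms are determined by the script and do not depend on $j$. The same is then true of $\gamma$ and of the derivatives in $x$ and $w_i$. So a local step preserves the claim, and so does averaging. The claim follows by induction. Equation \eqref{eq:norm} follows from orthogonality and $\|\bar\bv^{(t)}\|^2=\nu_t^2/p$.

(b) We first let the model record the time. Add a noiseless coordinate $z$, and let $F=F_\pm+\lambda z^2/2$ with $\lambda\in[\mu,L]$. Then $F$ satisfies Assumption~\ref{a3}, and $F^*=0$. Choose $z_0\ne0$ with $Lz_0^2\le\Delta$, so that the initial gap is at most $\Delta$. At step $t$ every worker has $z_t=z_0\prod_{l<t}(1-\lambda\eta_l)$. These are polynomials in $\lambda$ of different degrees, so we can choose $\lambda$ to make all the $z_t$ distinct.

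For each $t$ with $a_t\ne0$, choose a rational $\pi_t\in[2a_t^2/\sigma^2,3a_t^2/\sigma^2]$. A sample $\xi$ consists of independent Bernoulli$(\pi_t)$ variables $\iota_t$ and an independent vector $\mathbf u$, uniform on the $2N$ signed coordinate vectors of $\mathbb R^N$. At a point with $z=z_t$, let the gradient noise of this sample be
\[
\mathbf q_t(\xi)=a_t\Big(1-\frac{\iota_t}{\pi_t}\Big)\mathbf e_x+\sqrt B\,\nu_t\mathbf u .
\]
Here $\mathbf u$ is placed in the block chosen at step $t$, and the first term is omitted if $a_t=0$. This noise is centered, and its second moment is at most $\sigma^2/2+B\nu^2=\sigma^2$.

The probability that some sample drawn at some step $t$ has $\iota_t=1$ is at most $pB\sum_t\pi_t\le3/8$. The probability that two samples use the same axis is at most $(pBT)^2/(2N)=1/8$. Outside these two events, Algorithm~\ref{alg} performs a scripted run. Since $F\ge F_\pm\ge0$, the bound on the expected error follows.

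It remains to realize this noise by sample losses. Only finitely many points $\mathbf a$ can be queried, and the $z$-coordinate of each determines a step $t(\mathbf a)$. Choose $\varrho>0$ so that the balls of radius $\varrho$ around these points are disjoint, and set
\[
f(\x;\xi)=F(\x)+\sum_{\mathbf a}\langle\mathbf q_{t(\mathbf a)}(\xi),\x-\mathbf a\rangle\big(1-\|\x-\mathbf a\|^2/\varrho^2\big)_+^2 .
\]
In the ball around $\mathbf a$, the gradient noise is a symmetric matrix applied to $\mathbf q_{t(\mathbf a)}(\xi)$. Its eigenvalues are $(1-\vartheta)^2$ and $(1-\vartheta)(1-5\vartheta)$, where $\vartheta=\|\x-\mathbf a\|^2/\varrho^2$. They lie in $[-1,1]$ and equal $1$ at $\mathbf a$. So Assumptions~\ref{a1} and~\ref{a2} hold everywhere, and the run is unchanged. Finally, $\xi$ takes finitely many values with rational probabilities, so it is a uniform draw from a finite data set with repetitions.\qed

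\subsection{Proof of Lemma \ref{lem:trap}}
Suppose that $\omega$ decreases by $\ell$. At least $\ell/(2\pi)-2$ of the intervals $[2\pi/3,4\pi/3]+2\pi l$, $l\in\mathbb Z$, lie strictly between its initial and final values. Fix one such interval $I$. Let $t''$ be the first time below $I$, and let $t'$ be the last earlier time above $I$.

The steps $t'+1,\dots,t''-1$ start in $I$. By \eqref{eq:speed}, together they decrease $\omega$ by at least $2\pi/3-0.4>1$. On $I$ we have $\cos\omega\le-1/2$, so by Lemma~\ref{lem:fn}(b) only free steps can decrease $\omega$ there. Hence the free steps starting in $I$ have $\sum20\delta_t\ge1$. Summing over the disjoint intervals gives $\ell/(2\pi)-2\le20\sum_{t\text{ free}}\delta_t$.\qed

\subsection{Proof of Lemma \ref{lem:plus}}
We treat two cases together:
\[
\text{(i)}\quad\beta^2=\nu^2,\ J=\kappa+R;\qquad\qquad\text{(ii)}\quad\beta^2=\nu^2/p,\ J=\kappa .
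\]
Let $c_1=10^{-6}$, and define $b,X>0$ by
\[
b^2=\frac{c_1\beta^2}{\mu^2JT},\qquad X=\frac{kb}{16}.
\]
Start at $x=X$ and use $\nu_t=\nu$ at every step. Freeze step $t$ exactly when $x_t\le2X$, $\|\y_j^{(t)}\|<b$ and $\beta^2\eta_t^2\ge2b^2$.

\textbf{Step 1: Steps that start with $\|\y_j\|<b$.} Let $Z=\min\{\|\y_j\|^2,2b^2\}$ in case (i), and $Z=\min\{\|\bar\y\|^2,2b^2\}$ in case (ii). By \eqref{eq:norm}, after a local step the squared norm in question is at least
\[
Z-4Lb^2\eta_t+\beta^2\eta_t^2\ge Z+\frac{\beta^2\eta_t^2}2-\frac{8L^2b^4}{\beta^2}.
\]
So the local step changes $Z$ by at least $\min\{2b^2-Z,\beta^2\eta_t^2/2\}-8L^2b^4/\beta^2$. The minimum is nonnegative. If $\|\y_j\|<b$, then $Z<b^2$, because $\|\bar\y\|\le\|\y_j\|$.

In case (i), these changes sum to at most $2b^2$ in each round. In case (ii), averaging preserves $Z$, so they sum to at most $2b^2$ over the whole run. In both cases the total is at most $2b^2J$. Dividing by $b^2$ and using $J\ge\kappa$, we get
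\begin{equation}\label{eq:pot}
\sum_{t:\ \|\y_j^{(t)}\|<b}\min\Big\{1,\frac{\beta^2\eta_t^2}{2b^2}\Big\}\le2J+\frac{8L^2b^2T}{\beta^2}=2J+\frac{8c_1\kappa^2}J\le3J .
\end{equation}

\textbf{Step 2: Admissibility.} By \eqref{eq:pot}, at most $3J$ steps are frozen. Each has $|a_t|\le36\mu X\le3\mu kb$. Since $T\ge\kappa^3p$,
\[
\sum_ta_t^2\le\frac{27c_1k^2\beta^2}T\le\frac{\nu^2}{8p}.
\]
Also
\begin{equation}\label{eq:X}
\mu X^2=\frac{c_1}{256K_1^2}\cdot\frac{\kappa^2\beta^2}{\mu JT}
=\frac{c_1\eps}{512K_1^2}\times\begin{cases}\kappa/(\kappa+R)&\text{in case (i)},\\1/p&\text{in case (ii)}.\end{cases}
\end{equation}
As $S_0\ge1$, both conditions in \eqref{eq:adm} hold.

\textbf{Step 3: The final value.} We show that the run ends with $x\ge X/e$. Suppose that it ends with $x<X$, and consider the steps from the last time with $x\ge X$ onward. By \eqref{eq:speed}, they all start with $x\le2X$. A free step among them has $\|\y_j\|<8x/k\le b$. Since it is not frozen, it also has $\beta^2\eta_t^2<2b^2$. By \eqref{eq:pot} and the Cauchy--Schwarz inequality,
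\[
\sum_{t\text{ free}}\delta_t\le2\mu k\sqrt{T\cdot6Jb^2/\beta^2}=2k\sqrt{6c_1}\le k/200 .
\]
By Lemma~\ref{lem:trap}, $\omega$ decreases by at most $4\pi+\pi k/5\le k$ over these steps. So the final $x$ is at least $X/e$, and the final value is at least $2\mu(1-6/k)x^2\ge\mu X^2/e^2$. By \eqref{eq:X}, the better of the two cases gives $\Omega(\eps\Phi)$.\qed

\subsection{Proof of Lemma \ref{lem:reset}}
We put noise only in block $i$. Every other pair $(w_l,\y_l)$ has $\psi=0$, and hence zero gradient. It is common to all workers at the start of the round, so it never changes.

If $\sum_t\delta_t\le20\Lambda$ over the round, use no noise. Then $\rho$ stays zero, and \eqref{eq:speed} gives the claim. So assume that $\sum_t\delta_t>20\Lambda$.

Write $w=w_i$, and let $r$ be the common norm of the workers' copies of $\y_i$. While $0\le w\le r$, we have $\rho=r+w$. By Lemma~\ref{lem:fn}(a), the gradient part of a step adds the same amount
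\begin{equation}\label{eq:push}
-\frac{\delta_t}k\partial_\rho P_-\in[2n\delta_t\rho,\ 6n\delta_t\rho]
\end{equation}
to both $w$ and $r$. The noise then adds $\eta_t^2\nu_t^2$ to $r^2$. Hence $0\le w\le r$ holds until the averaging step.

\textbf{Step 1: Separating the workers.} Take the shortest initial segment of the round with $\sum\delta_t\ge1/50$. It has $\sum\delta_t\le1/25$ and $\sum\eta_t\ge1/(100\mu k)$. Let $b=x_\circ e^{-\Lambda/2}/(400k)$. By the definition of $\Lambda$ and the Cauchy--Schwarz inequality,
\[
b^2\le\frac{\nu^2}{(100\mu k)^2\tau}\le\nu^2\sum\eta_t^2,
\]
where the sum is over the segment. So we can choose amplitudes $\nu_t\le\nu$ on the segment with $\sum\eta_t^2\nu_t^2=b^2$. We use $\nu_t=0$ afterwards.

By \eqref{eq:push} and $\rho\le2r$, the gradient part of a step multiplies $r$ by a factor in $[1,1+12\delta_t]$. At the end of the segment we thus have $b\le r\le e^{12/25}b\le2b$. By \eqref{eq:speed}, $x_\circ/2\le x\le2x_\circ$. The values $\rho_1,s_1$ of $\rho,s$ at that time satisfy
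\[
b\le\rho_1\le4b,\qquad e^{-\Lambda/2}/800\le s_1\le1/50 .
\]

\textbf{Step 2: Sliding off the ridge.} Each later step keeps $r-w$ constant, so $r-w\le\rho_1$. It multiplies $\rho$ by at least $1+4n\delta_t$. By Lemma~\ref{lem:fn}(a), it multiplies $x$ by a factor in $[1-n\delta_t,1+n\delta_t]$. Therefore $\rho x$ does not decrease, and $s$ is multiplied by at least $1+2n\delta_t\ge1$.

While $s<8$, we have $n\ge1-70/k\ge1/2$, so $s$ is multiplied by at least $e^{\delta_t/2}$. The initial segment and the later steps that start with $s<8$ therefore have, in total,
\[
\sum\delta_t\le\frac1{25}+2\ln\frac8{s_1}+\frac1{50}\le\Lambda+2\ln6400+\frac3{50}<20\Lambda .
\]
These steps include all the free ones. By Lemma~\ref{lem:trap}, $\omega$ decreases by at most $4\pi+800\pi\Lambda\le2600\Lambda$. Since the whole round has $\sum\delta_t>20\Lambda$, it reaches $s\ge8$, and this persists until averaging.

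\textbf{Step 3: Averaging.} Just before averaging, $s\ge400s_1$. Since $\rho^2=s\cdot\rho x/k$ and $\rho x$ has not decreased, $\rho\ge20\rho_1$. Thus $r-w\le(r+w)/20$, that is, $w\ge19r/21$.

The block was zero at the start of the round, so \eqref{eq:norm} shows that its average has norm $r'=r/\sqrt p$. Averaging does not change $w$. Since $p\ge2$,
\[
w\ge\frac{19\sqrt2}{21}\,r'>\frac54r' .
\]
Hence $\psi(w,r')=0$, and $\rho=0$.\qed

\subsection{Proof of Lemma \ref{lem:minus}}
Start with $\mu X^2=\eps S_0/16$. In round $i=1,2,\dots$, which has $\tau_i$ steps, apply Lemma~\ref{lem:reset} with block $i$. This run is admissible. Let $u_i$ be the value of $\ln(\mu x^2/\eps)$ after $i$ rounds, so that $1+u_0\ge\ln S_0-2$.

In round $i$ we have $\mu^2x_\circ^2\tau_i/\nu^2=e^{u_{i-1}}\cdot2\kappa\tau_i/T$. If $u_{i-1}\ge0$, this gives $\Lambda\le1+u_{i-1}+2\kappa\tau_i/T$. The round decreases $u$ by at most $(2/k)\cdot2600\Lambda=K_2\Lambda/\kappa$. Let $q=1-K_2/\kappa$, and note that $q\ge e^{-2K_2/\kappa}$ because $\kappa\ge2K_2$. We obtain
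\[
1+u_i\ge q(1+u_{i-1})-2K_2\tau_i/T\qquad\text{whenever }u_{i-1}\ge0 .
\]
The hypothesis on $U$ gives $1+u_0\ge U-2\ge1$. If $u_0,\dots,u_{i-1}\ge0$, then $\sum_l\tau_l\le T$ and $i\le R$ give
\[
1+u_i\ge q^i(1+u_0)-2K_2\ge U-2-2K_2\ge1 .
\]
By induction this bound holds after every round. At the end $\rho=0$, so the final value is $2\mu x^2\ge2\eps e^{U-3-2K_2}$.\qed

\end{document}
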